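# Limits of Optimal Branching for the Maximum Independent Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching algorithms for the maximum independent set problem have been improved for decades by examining larger subgraphs. Gao, Wang, Zhang and Liu automated this process by computing an optimal branching rule for any given subgraph. We prove that the process has a limit not far below the $1.1996^n$ already reached by branching. There are graphs of maximum degree 10 on which every search tree built from branching rules of bounded size and the standard reductions has at least $1.1579^n$ leaves, whatever the size bound, the measure and the selection strategy. No local measure-and-conquer analysis can establish a smaller base, even with arbitrary graph rewriting and randomization. If the subgraphs may have treewidth up to a small constant times $n$, then $1.054^n$ leaves are still necessary. No complexity assumption is used.

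## 1. Introduction

A branching algorithm solves a hard problem by inspecting a small part of the input, splitting into cases, and recursing. For the maximum independent set (MIS) problem, this scheme has been refined since the $O^*(2^{n/3})$ algorithm of Tarjan and Trojanowski [16], mostly by inspecting larger subgraphs and measuring progress more carefully [7]. The best bound obtained in this way is $O^*(1.1996^n)$ [18]. Fomin and Kratsch remarked that the successive bounds seem to converge near $1.2^n$ (see [8] and the introduction of [18]).

The search for rules can be handed to a computer [5, 10, 12]. Gao, Wang, Zhang and Liu [10] compute, for any region of a graph, the rule with the smallest branching factor. They find that larger regions give better rules, and they measure an average growth of $1.0441^n$ on random 3-regular graphs. They name region selection, the measure and graph rewriting as sources of further progress.

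However, to our knowledge, no unconditional bound was known on what these resources can achieve together. The exponential time hypothesis would keep the base away from 1, but it gives no numerical value, and two recent preprints claim to refute it (see [11, Section 1.2]).

In this paper, we prove three such bounds.

1. **Bounded regions (Theorem 3.1).** Every search tree made of branching rules of bounded size and the standard reductions can be forced to have $1.1579^n$ leaves. The regions and rules may be chosen with unlimited computing power.
2. **Arbitrary rewriting (Theorem 4.4).** No local analysis proves a base below $1.1579$, whichever gadget replacements, measure and random choices it uses.
3. **Growing regions (Theorem 5.1).** Regions of any size and of treewidth up to $cn$ still require $1.054^n$ leaves. Beyond that treewidth, both cost bounds in [10, Section 3.1] for tabulating a single region are exponential.

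| Maximum degree | Lower bound (this work) | Upper bound by branching |
|---|---|---|
| 3 | $1.0324^n$, or $1.0491^{\rho}$ | $1.0763^n$ [5] |
| 4 | $1.1006^n$ | $1.1374^n$ [5] |
| 6 | $1.1397^n$ | $1.1893^n$ [18] |
| 8 | $1.1541^n$ | $1.1996^n$ [18] |
| 10 or more | $1.1579^n$ | $1.1996^n$ [18] |

*Table 1. The bounds of Theorems 3.1 and 4.4. Here $\rho(G)=\sum_v\max\{0,\deg v-2\}$ is the measure used in [10]. In the last row, the lower exponent exceeds 80% of the upper one.*

The proofs start from one observation. A rule discards an optimal solution only when it can exchange it for another one inside its region. Optimal solutions that are far apart should therefore end in different leaves. The difficulty is that reductions contract the graph, so distant solutions become close. We show that on suitable line graphs this saves only a subexponential factor.

The search trees we study are those of the recursion in [10]. They use no memoization, and they do not prune a branch merely because it ties with a known solution. The hard instances for the first two results are easy for a matching algorithm, and the algorithm of [18] does call one on certain regular line graphs. The last column of Table 1 is therefore a yardstick; we do not claim that those algorithms fit our models in every detail.

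Earlier lower bounds concern one algorithm [7], or one fixed system of rules such as Chvátal's recursive proofs [4] or resolution [2]. These systems can use bounding arguments that ours cannot, but they give no bound uniform over all local rules. The use of isolated solutions goes back at least to Paturi, Pudlák and Zane [13]. The closest work in spirit is by Scheder and Talebanfard [14], who use graphs of large girth to defeat the PPSZ satisfiability algorithm with resolution of any bounded width.

Section 2 defines the model. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. The appendices verify the standard reductions and two random constructions.

## 2. Preliminaries

In this section, we fix notation and describe the steps that an algorithm may take.

### 2.1. The MIS problem

We write $\alpha(G)$ for the independence number of $G$ and $\mathcal M(G)$ for the family of maximum independent sets. The open and closed neighborhoods of a set $S$ are $N(S)$ and $N[S]$. The boundary $\partial R$ consists of the vertices of $R$ with a neighbor outside $R$. A *swap* turns one MIS into another by replacing a single vertex. Logarithms have base 2.

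The line graph $L(H)$ of a multigraph $H$ has vertex set $E(H)$, and two edges are adjacent when they share an end. If $H$ has a perfect matching, then $\mathcal M(L(H))$ is the set of perfect matchings of $H$.

**Theorem 2.1 (Schrijver [15]).** *A $d$-regular bipartite multigraph with $n$ edges has at least $\lambda_d^{\,n}$ perfect matchings, where*
$$\lambda_d=\left(\frac{(d-1)^{d-1}}{d^{d-2}}\right)^{1/d}.$$

For $d=3,4,5,6$ the values are $1.1006\ldots$, $1.1397\ldots$, $1.1541\ldots$ and $1.15799\ldots$

### 2.2. The branching algorithm

**Definition 2.2 (Step and support).** A *step* at $G$ consists of finitely many graphs $G_i$, called children, with integers $k_i$ and *lifts* $\pi_i$. The lift maps each independent set $J$ of $G_i$ to an independent set of $G$ of size at least $|J|+k_i$.

A child is *tight* if $\alpha(G_i)+k_i=\alpha(G)$. Its lift then maps $\mathcal M(G_i)$ into $\mathcal M(G)$. A tight child *covers* $I\in\mathcal M(G)$ *within* $R\subseteq V(G)$ if $I\triangle\pi_i(J)\subseteq R$ for some $J\in\mathcal M(G_i)$. The set $R$ is a *support* of the step if every MIS is covered within $R$ by some child.

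**Definition 2.3 (Branching step).** A *branching step* has children $G-Z_i$, lifts $J\mapsto J\cup T_i$, and $k_i=|T_i|$. Here $Z_i\ne\emptyset$, and $T_i$ is an independent set with $N[T_i]\subseteq Z_i$. A single child is allowed.

A support restricts only the exchanges between optimal solutions. A deduction that loses no MIS has empty support, however hard it is to find.

We next recall the rules of [10]. For a region $R$ and $s\subseteq\partial R$, let $\alpha_s$ be the largest size of an independent set of $G[R]$ that meets $\partial R$ in $s$. An independent $s$ is *relevant* if $\alpha_{s'}<\alpha_s$ for all $s'\subsetneq s$. A rule is a list of clauses, each a conjunction of literals on $R$. It is *valid* if, for every relevant $s$, some set attaining $\alpha_s$ satisfies a clause. A clause with variables $V_i$ and positive variables $T_i$ gives the child with $Z_i=V_i\cup N(T_i)$.

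**Lemma 2.4.** *A valid rule on $R$ is a branching step with support $R$.*

*Proof.* Let $I\in\mathcal M(G)$. Choose a minimal $s\subseteq I\cap\partial R$ with $\alpha_s\ge|I\cap R|$. It is relevant, so some set $K$ attaining $\alpha_s$ satisfies a clause. Then $(I\setminus R)\cup K$ is an MIS, and it is lifted from the child of that clause. ∎

The additional pruning of [10, Appendix A.2] also drops vertices of $N(R)$ during the exchange, and so has support $N[R]$.

### 2.3. Reduction rules

The *standard reductions* are the following steps, each with one child [1, 17].

- **Unconfined vertex.** Start with $S=\{v\}$, and consider the vertices $u\notin S$ with exactly one neighbor in $S$. Any vertices $w$ with $N(u)\setminus N[S]=\{w\}$ for such a $u$ may be added to $S$, repeatedly. Delete $v$ if $S$ ceases to be independent, or if some such $u$ has $N(u)\subseteq N[S]$.
- **Twin.** Two vertices, forming a set $A$, have the same neighborhood $B$, an independent set of size 3. Replace $A\cup B$ by a new vertex $z$ adjacent to $N(B)\setminus A$. The lift replaces $z$ by $B$ if $z$ is present, and adds $A$ otherwise.
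- **Funnel.** The vertices $a,b$ are adjacent and $N(a)\setminus\{b\}$ is a clique. Put $A=\{a\}$ and $B=\{b\}$.
- **Desk.** An induced 4-cycle has opposite pairs $A,B$ and all degrees at least 3. Moreover $N(A)\cap N(B)=\emptyset$, $|N(A)\setminus B|\le2$ and $|N(B)\setminus A|\le2$.

For a funnel or desk, delete $A\cup B\cup(N(A)\cap N(B))$, and join the rest of $N(A)$ completely to the rest of $N(B)$. The lift adds $A$ if $J\cap N(A)=\emptyset$, and adds $B$ otherwise. In the last three reductions $k=|A|$.

Domination is a case of the first reduction. The degree-1 rule and degree-2 folding are funnels. Taking an isolated vertex, or twins whose neighborhood contains an edge, is a branching step with a support of at most five vertices.

**Lemma 2.5.**

1. *If $v$ is unconfined, then every MIS can be turned by swaps into one that avoids $v$.*
2. *For a funnel, every MIS is the lift of an MIS of the child, or is one swap away from such a lift.*
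3. *Twin and desk reductions have supports of at most eight vertices.*

These are the usual correctness arguments, given in Appendix A.

**Definition 2.6 (Search tree).** A *search tree* for $G$ has $G$ at its root, a branching step or standard reduction at every inner node, and the empty graph at every leaf.

Every step reduces the number of vertices, so paths have at most $|V(G)|$ steps. By Lemma 2.4, optimal branching with these reductions produces a search tree, for every measure and selection strategy.

## 3. Branching on Bounded Regions

In this section, we show that on certain line graphs, branching is essentially no better than listing all optimal solutions.

**Theorem 3.1.** *Fix $d\ge3$. There are graphs $G_n$ with $n$ vertices and maximum degree at most $2d-2$, one for each multiple $n$ of $d$, with the following property. Consider search trees for $G_n$ whose branching steps have supports of size $o(n)$, with total size $O(n)$ along every path. These trees have at least $\lambda_d^{\,n-o(n)}$ leaves.*

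*There is also a sequence of subcubic graphs, with $\rho=2n/3$, for which such trees have at least $(4/3)^{\rho/6-o(\rho)}$ leaves.*

The hypothesis holds whenever all regions have at most $r$ vertices, for any constant $r$. Taking $d=6$ gives the base $1.1579$. Since $(4/3)^{1/6}>1.0491$, the measured base $1.0441$ of [10] cannot become a worst-case guarantee in the measure $\rho$ with bounded regions.

### 3.1. Locally sparse line graphs

For an edge set $F$, let $\operatorname{cyc}(F)$ be the dimension of its cycle space. Thus $F$ has exactly $2^{\operatorname{cyc}(F)}$ subsets in which all degrees are even.

**Definition 3.2.** A sequence of multigraphs with $n\to\infty$ edges is *locally sparse* if for every $\eta>0$ there is $\varepsilon(\eta)>0$ such that, for all large $n$,
$$\operatorname{cyc}(F)\le\eta|F|+\sqrt n\qquad\text{whenever }|F|\le\varepsilon(\eta)n .$$

**Lemma 3.3.** *For every $d\ge3$ there is a locally sparse sequence of $d$-regular bipartite multigraphs, one for each multiple $n$ of $d$.*

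This standard property of random graphs is proved in Appendix B.1.

Suppose that a vertex $p$ of a bipartite multigraph has exactly two edges $a=pq$ and $b=pq'$, with $q\ne q'$. The *contraction* at $p$ deletes $p$ and identifies $q$ with $q'$. On the line graph, this is the funnel reduction for $a,b$. The result is bipartite, and $M\mapsto M\setminus\{a,b\}$ is a bijection between the perfect matchings before and after.

**Lemma 3.4.** *Let $H$ be a bipartite multigraph with a perfect matching. Every standard reduction of $L(H)$ is a sequence of contractions and one-child branching steps with supports of size at most 2. Every tight child of a branching step is again the line graph of a bipartite multigraph with a perfect matching.*

*Proof.* Twin and desk reductions both require a vertex with three pairwise nonadjacent neighbors. A line graph has none.

Let $v$ be unconfined. A swap between perfect matchings replaces an edge by a parallel edge. By Lemma 2.5, either $v$ lies in no MIS, or it has a parallel edge $v'$. Its deletion has support $\emptyset$ or $\{v,v'\}$.

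For a funnel $a,b$, first delete the common neighbors $u$ one at a time. Each satisfies $N[a]\subseteq N[u]$, so its deletion has support $\{a,u\}$. Afterwards a common end of $a$ and $b$ has degree 2. If $a,b$ are parallel, they form a component, and taking $a$ has support $\{a,b\}$. Otherwise the rest of the reduction is a contraction.

Finally, the child $L(H)-Z_i$ is the line graph of $H$ with the edges $Z_i$ and the ends of $T_i$ removed. Tightness says that this multigraph has a perfect matching. ∎

**Example.** A cycle of length $2m$ has two perfect matchings, which differ in every edge. After $m-1$ contractions it consists of two parallel edges, and domination discards one of them. Large distance between solutions is therefore not preserved by reductions.

### 3.2. Counting the solutions at a leaf

Take a search tree for $L(H)$ and subdivide its reductions as in Lemma 3.4. Give a contraction the support $\{a,b\}$. The number of leaves is unchanged, and the total support along a path grows by at most $2|E(H)|$.

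At each node, assign to every MIS $M$ a child that covers it within the support, together with a witnessing MIS $f(M)$ of that child. For a contraction, take $f(M)=M\setminus\{a,b\}$. Iterating $f$ sends every perfect matching of $H$ to a leaf, through tight children only.

**Lemma 3.5.** *Let $H$ run through a locally sparse sequence of bipartite multigraphs with $n$ edges, maximum degree at most $d$ (where $d\ge3$), and a perfect matching. Under the support hypothesis of Theorem 3.1, at most $2^{o(n)}$ perfect matchings are sent to any one leaf.*

*Proof.* Fix a leaf that receives a matching. Let $H=H_0,H_1,\ldots$ be the multigraphs along its path, and let $R_t\subseteq E(H_t)$ be the supports, with $\sum_t|R_t|\le Cn$. Edges keep their names under deletion and contraction. Two perfect matchings of $H_t$ that are both sent to $H_{t+1}$ satisfy
$$M\triangle M'\subseteq R_t\cup\bigl(f(M)\triangle f(M')\bigr).\tag{3.1}$$

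*Clusters.* Give each vertex $x$ of $H_t$ a *cluster* $\Gamma_t(x)\subseteq V(H)$. Initially $\Gamma_0(x)=\{x\}$. A contraction gives the new vertex the union of the clusters of $p,q,q'$. Clusters at one time are disjoint, and over time they only merge or disappear. Every edge at $x$ has an original end in $\Gamma_t(x)$, so $x$ has degree at most $d|\Gamma_t(x)|$.

Let $\Pi_t$ be the composite lift from perfect matchings of $H_t$ to those of $H$. It is injective, and it has the following property.

(∗) If $\Pi_t(M)$ and $\Pi_t(M')$ use different edges at $v\in V(H)$, then $v\in\Gamma_t(x)$ for some $x$ at which $M$ and $M'$ use different edges.

This follows by induction. A branching step adds the same edges to both matchings. In a contraction, the edge used at the merged vertex determines the edges used at $p,q,q'$.

*Choice of a scale.* Fix an integer $K$ and put $\delta=1/K$. The function $\varphi(b)=\log(db)/b$ decreases to 0 on $[1,\infty)$. Choose $\sigma_0\ge1$ with $\varphi(\sigma_0)\le\delta$. For $j=1,\ldots,K$, put
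$$\theta_j=\frac{\varepsilon(\delta/\sigma_{j-1})}{4d\,\sigma_{j-1}},\qquad \ell_j=\frac C{\theta_j}+1,$$
and choose $\sigma_j>\sigma_{j-1}$ with $\ell_j\,\varphi(\sigma_j)\le\delta$. These constants do not depend on $n$ or on the leaf.

A *touch* consists of a time $t$, an edge of $R_t$, and one of its two ends $x$ in $H_t$. Its *size* is $|\Gamma_t(x)|$. There are at most $2Cn$ touches. Hence, for some $j$, at most $2C\delta n$ of them have size in $(\sigma_{j-1},\sigma_j]$. Write $\sigma=\sigma_{j-1}$, $\tau=\sigma_j$, $\theta=\theta_j$ and $\ell=\ell_j$.

For large $n$, every support has size at most $\theta n$. Cut the path into consecutive *windows*, closing a window as soon as its total support reaches $\theta n$. There are at most $\ell$ windows, and each has total support $w\le2\theta n$.

*One window.* Suppose that a window starts at time $s$, and let $W\subseteq E(H_s)$ be the union of its supports. Let $\mathcal F$ be the family of perfect matchings of $H_s$ sent to one given matching at the end of the window. By (3.1), the members of $\mathcal F$ agree outside $W$.

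At most $2w$ vertices of $H_s$ are incident with $W$. Call such a vertex $x$ *small* if $|\Gamma_s(x)|\le\sigma$, and *large* otherwise. If one member of $\mathcal F$ uses an edge outside $W$ at $x$, then all members do. So the members of $\mathcal F$ use at most $\deg_W(x)$ different edges at $x$.

Let $F$ be the set of edges of $H$ incident with clusters of small vertices. Then
$$|F|\le2w\sigma d\le\varepsilon(\delta/\sigma)\,n.$$
If two members of $\mathcal F$ agree at all large vertices, then by (∗) their lifts differ by a subset of $F$ with all degrees even. Injectivity of $\Pi_s$ and local sparsity give
$$\log|\mathcal F|\le 2d\delta w+\sqrt n+\sum_{x\text{ large}}\log\deg_W(x).\tag{3.2}$$

*Summing over windows.* Attribute each touch in the window to the corresponding end of its edge in $H_s$. The term of $x$ in (3.2) is at most the number of touches attributed to $x$. It is also at most $|\Gamma_s(x)|\,\varphi(|\Gamma_s(x)|)$. There are three kinds of large vertices.

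- Suppose $|\Gamma_s(x)|>\tau$. Since $|V(H)|\le2n$, these vertices contribute at most $2n\varphi(\tau)$ per window, and at most $2\delta n$ in all.
- Suppose $|\Gamma_s(x)|\le\tau$ and all touches of $x$ have size at most $\tau$. These touches have size in $(\sigma,\tau]$, because clusters do not shrink. The total contribution is at most $2C\delta n$.
- Suppose $|\Gamma_s(x)|\le\tau$ and some touch of $x$ has size greater than $\tau$. After this window, no vertex of $\Gamma_s(x)$ lies in a cluster of size at most $\tau$ again. The clusters of this kind are therefore disjoint across all windows. They contribute at most $2n\varphi(\sigma)\le2\delta n$.

The leaf has one MIS. Multiplying the bounds (3.2) over all windows, the logarithm of the number of matchings sent to it is at most
$$(2dC+2C+4)\,\delta n+\ell\sqrt n .$$
Since $K$ was arbitrary, this is $o(n)$, uniformly over the leaves. ∎

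*Proof of Theorem 3.1.* Take the line graphs of the multigraphs in Lemma 3.3. They have maximum degree at most $2d-2$. By Theorem 2.1 they have at least $\lambda_d^{\,n}$ MISs, and Lemma 3.5 gives the claim.

For the subcubic case, start with $d=3$ and $m$ vertices on each side, and replace every edge by a path of length 3. This preserves bipartiteness and the number of perfect matchings, which is at least $(4/3)^m$. It preserves local sparsity, since a cycle uses each path entirely or not at all. The line graph has $6m$ vertices of degree 3 and $3m$ of degree 2, so $\rho=6m$. Apply Lemma 3.5 again. ∎

## 4. Arbitrary Rewriting Rules and Measures

In this section, we allow any local replacement of a region, including rules that have not been discovered. We show that no local analysis of such rules can pass the same constants.

**Definition 4.1 (Rewriting step).** A *rewriting step of size $r$* has a region $R$ with $|R|\le r$. Each child consists of some vertices of $V(G)\setminus R$ and a set $R_i$ of at most $r$ new vertices, with arbitrary edges. Its lift has the form
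$$\pi_i(J)=(J\setminus R_i)\cup\psi_i(J\cap R_i),\qquad \psi_i(J\cap R_i)\subseteq R .$$

A *gadget replacement* substitutes graphs $P_i$ for $P=G[R]$. Each vertex of $\partial R$ is either deleted, or kept in $P_i$ with its outside edges. The replacement is *correct* if $\alpha(G)=\max_i(\alpha(G_i)+k_i)$, whatever graph is attached to $\partial R$.

**Lemma 4.2.** *A correct gadget replacement in which $P$ and all $P_i$ have at most $r$ vertices is a rewriting step of size $r$ with support $R$.*

*Proof.* Attaching one pendant vertex to each member of $X\subseteq\partial R$ shows that
$$\alpha(P-X)=\max_i\bigl(\alpha(P_i-X)+k_i\bigr).\tag{4.1}$$
For an independent set $K$ of $P_i$, let $\psi_i(K)$ be an MIS of $P-(\partial R\setminus K)$. It uses only boundary vertices from $K$, and by (4.1) it has size at least $|K|+k_i$. This defines a lift, with the vertices of $P_i$ regarded as new.

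Given $I\in\mathcal M(G)$, put $X=\partial R\setminus I$. Then $|I\cap R|=\alpha(P-X)$. Choose $i$ attaining the maximum in (4.1). The union of $I\setminus R$ with an MIS of $P_i-X$ shows that child $i$ covers $I$ within $R$. ∎

**Definition 4.3 (Local analysis).** A *local analysis with base $\gamma\ge1$* consists of a graph class $\mathcal G$, a measure $\mu:\mathcal G\to[0,\infty)$, constants $r,C\ge1$ and $\beta>0$, and a collection of *admissible* steps within $\mathcal G$, satisfying the following.

**(A1)** An admissible step is a branching step together with a set $R$ of at most $r$ vertices, or a rewriting step of size $r$ with region $R$. Its children have weights $w_i>0$. For every MIS, the children covering it within $R$ have total weight at least 1, and
$$\sum_i w_i\,\gamma^{\mu(G_i)}\le\gamma^{\mu(G)}.$$

**(A2)** A chain of admissible steps starting from an $n$-vertex graph has length at most $Cn$.

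**(A3)** For every nonempty $G\in\mathcal G$ and every set $U$ of at most $\beta|V(G)|$ vertices, there is an admissible branching step, or an admissible rewriting step whose region avoids $U$.

With unit weights, (A1) is the usual measure-and-conquer inequality. General weights allow randomized branching in the manner of [5]. The measure need not be additive or computable. Condition (A2) holds if every step reduces the number of vertices.

Condition (A3) is what a case analysis of neighborhoods provides. Suppose that degrees in $\mathcal G$ are at most $\Delta\ge2$, and that every ball of radius $h$ contains the region of an admissible step. Then (A3) holds with $\beta=\Delta^{-h-1}/2$, because some such ball avoids $U$. A similar requirement appears in parallel reduction algorithms [3].

**Theorem 4.4.** *For every local analysis and every $\eta\in(0,1)$, there is a constant $g$ with the following property. If $G\in\mathcal G$ has $n$ vertices and any two of its MISs differ in more than $g$ vertices, then*
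$$\gamma^{\mu(G)}\ge2^{-\eta n}\,|\mathcal M(G)| .$$
*Consequently:*

1. *If $\mathcal G$ contains all graphs of maximum degree at most $2d-2$, and $\mu(G)\le|V(G)|$ on them, then $\gamma\ge\lambda_d$.*
2. *If $\mathcal G$ contains all subcubic graphs, and $\mu\le\rho$ on them, then $\gamma\ge(4/3)^{1/6}$.*

*Proof.* We build a tree of admissible steps from $G$, stopping at graphs with at most $\eta n$ vertices. Divide each path into *rounds* of $\lceil\beta\eta n/r\rceil$ steps. At each node, let $U$ be the set of its vertices created during the current round. Then $|U|\le\beta\eta n$, so (A3) supplies the next step. By (A2), a path has at most $D=\lceil Cr/(\beta\eta)\rceil$ rounds.

Lifting through a round, or an initial part of one, multiplies the size of a symmetric difference by at most $r$. Indeed, a branching step leaves the difference unchanged. A rewriting step replaces its differing new vertices, if there are any, by a subset of its region. That region consists of vertices present at the start of the round, so they are not replaced again in the same round. Hence the composite lift $\Pi_t$ from any node $t$ satisfies
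$$|\Pi_t(J)\triangle\Pi_t(J')|\le r^D\,|J\triangle J'|.\tag{4.2}$$
Put $g=r^{D+1}$.

Say that $t$ *holds* $I\in\mathcal M(G)$ if $t$ is reached through tight children and $\Pi_t(J)=I$ for some MIS $J$ at $t$. Suppose that a child covers this $J$ within $R$, with witness $J'$. By (4.2), the MIS $\Pi_t(\pi_i(J'))$ differs from $I$ in at most $g$ vertices. It therefore equals $I$, and the child holds $I$.

Give each leaf the product of the weights on its path. By (A1) and induction, the leaves holding a fixed $I$ have total weight at least 1. A leaf holds at most $2^{\eta n}$ sets. So the total weight of all leaves is at least $2^{-\eta n}|\mathcal M(G)|$. By (A1) and $\mu\ge0$, it is at most $\gamma^{\mu(G)}$.

For the first consequence, take $G=L(H)$ with $H$ a $d$-regular bipartite graph of girth greater than $g$. Regular graphs of arbitrarily large girth exist [6], and their bipartite double covers serve as $H$. Two perfect matchings differ on a cycle, and thus in more than $g$ edges. Theorem 2.1 gives $\gamma\ge2^{-\eta}\lambda_d$, and $\eta$ is arbitrary. For the second consequence, take $d=3$ and subdivide as in the proof of Theorem 3.1. ∎

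## 5. Regions That Grow with the Graph

In this section, we return to search trees and remove the bound on the size of a region. We restrict only its treewidth, which governs the cost of the tensor network contraction in [10].

**Theorem 5.1.** *There is $c>0$ such that, for infinitely many $n$, some $n$-vertex graph of maximum degree at most 51 has the following property. Every search tree whose branching steps have supports inducing treewidth at most $cn$ has at least $1.054^n$ leaves. If the tree may also split a graph into its components, it has at least $1.054^{cn}$ leaves.*

We use graphs on which the standard reductions cannot bring solutions closer.

**Definition 5.2.** A graph $G$ is *inert* if $G[I\triangle J]$ is 3-regular and has no 4-cycle, for all distinct $I,J\in\mathcal M(G)$. An MIS $I$ is *$\kappa$-isolated* if $G[I\triangle J]$ has treewidth greater than $\kappa$ for every other MIS $J$. Let $s_\kappa(G)$ be the number of $\kappa$-isolated MISs.

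**Lemma 5.3.** *Let $G$ be inert and $\kappa\ge7$. Apply a standard reduction, or a branching step whose support induces treewidth at most $\kappa$. Then every tight child is inert, and*
$$s_\kappa(G)\le\sum_{G_i\text{ tight}}s_\kappa(G_i).$$

*Proof.* We claim that for a tight child and $J,J'\in\mathcal M(G_i)$,
$$G_i[J\triangle J']=G[\pi_i(J)\triangle\pi_i(J')].\tag{5.1}$$
This is immediate when the step only deletes vertices.

For a twin, funnel or desk, suppose that one MIS lifts to $I\supseteq A$ and another to $I'\supseteq B$. Since $A$ and $B$ are completely joined, $A\cup B\subseteq I\triangle I'$. For a twin or desk, this gives a 4-cycle. For a funnel, $a$ has three neighbors in the independent set $I'$, and two of them lie in the clique $N(a)\setminus\{b\}$. Both outcomes are impossible.

So the lift makes the same choice between $A$ and $B$ for all MISs of the child, and the vertex sets in (5.1) agree. For a twin, $z\notin J\triangle J'$. For a funnel or desk, either no MIS of the child meets $N(A)$, or none meets $N(B)$. In each case no new edge lies inside $J\triangle J'$. This proves (5.1), and hence the child is inert.

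Now let $I$ be $\kappa$-isolated. It admits no swap, and no exchange inside a set of treewidth at most $\kappa$. By Lemma 2.5 or the support hypothesis, $I$ is itself the lift of an MIS $J$ of a tight child. By (5.1), $J$ is $\kappa$-isolated. ∎

Call an MIS $I$ of an $n$-vertex graph *$\varepsilon$-expanding* if every set $T$ of at most $\varepsilon n$ vertices outside $I$ has at least $\frac32|T|$ neighbors in $I$.

**Lemma 5.4.** *There is $\varepsilon>0$ such that, for infinitely many $n$, some inert $n$-vertex graph of maximum degree at most 51 has at least $1.054^n$ MISs that are $\varepsilon$-expanding.*

The construction is given in Appendix B.2.

*Proof of Theorem 5.1.* Take a large graph from Lemma 5.4, and put $c=\varepsilon/20$ and $\kappa=cn$. We first show that an $\varepsilon$-expanding $I$ is $\kappa$-isolated. Let $J$ be another MIS. The graph $Q=G[I\triangle J]$ is 3-regular and bipartite. Let its sides have size $h$, and let its treewidth be $k$.

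There is a set $Z$ of at most $2h(k+1)/(\varepsilon n)$ vertices such that every component of $Q-Z$ has at most $\varepsilon n$ vertices. To find it, root an optimal tree decomposition. Repeatedly choose a lowest bag whose subtree contains more than $\varepsilon n$ remaining vertices, add this bag to $Z$, and discard those vertices.

Apply expansion to the vertices of $J$ in each component of $Q-Z$, and sum. All their neighbors in $I$ belong to $Q$. A neighbor outside $Z$ is counted once, and a neighbor in $Z$ at most three times. Thus
$$\tfrac32(h-|Z|)\le h+3|Z| .$$
Hence $|Z|\ge h/9$, so $k+1\ge\varepsilon n/18$, and $k>\kappa$ for large $n$.

It follows that $s_\kappa(G)\ge1.054^n$. The empty graph has one MIS, so Lemma 5.3 proves the first assertion.

Now allow splitting. We claim that a node with an inert graph $G'$ and $L$ leaves below it satisfies $s_\kappa(G')\le L^{\lfloor|V(G')|/\kappa\rfloor}$. If $|V(G')|<\kappa$, then $s_\kappa(G')\le1$. Otherwise, at an ordinary step, the claim follows by induction from Lemma 5.3. At a split, the components are inert, and $s_\kappa(G')$ is at most the product of their values, so the claim follows again. At the root it gives $L\ge1.054^{\kappa}$. ∎

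A matching subroutine does not help on these instances. An inert line graph has a unique MIS, so solving it outright is a branching step with empty support.

## 6. Conclusion

We have shown that larger bounded regions, better measures and better selection cannot bring optimal branching below $1.1579^n$. New rewriting rules cannot bring a local analysis below that value either, and regions of small linear treewidth still leave an exponential search tree. This gives a rigorous counterpart to the convergence observed by Fomin and Kratsch. An algorithm that passes the barrier needs an ingredient outside these models, such as long augmenting exchanges, global bounds, decomposition or memoization.

Two questions remain open. The first is the exact limiting base of bounded-region branching. The second is whether Theorem 4.4 holds for connected regions in bounded-degree graphs when (A3) is weakened to the existence of one admissible step in every nonempty graph.

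## Appendix A. The standard reductions

We prove Lemma 2.5. Let $I$ be an MIS.

*Unconfined vertex.* Suppose that every MIS reachable from $I$ by swaps contains $S$. Let $u\notin S$ have exactly one neighbor $s$ in $S$. Each reachable MIS contains another neighbor of $u$, since otherwise $s$ could be swapped for $u$. This neighbor lies in $N(u)\setminus N[S]$. That set is therefore nonempty, and if it equals $\{w\}$, every reachable MIS contains $w$. So if all reachable MISs contained $v$, neither stopping condition could occur.

*Funnel.* If $I$ contains $a$ or $b$, removing that vertex gives an MIS of the child, whose lift is $I$ or is one swap from it. Otherwise $I$ contains exactly one vertex $u$ of the clique $N(a)\setminus\{b\}$. Swapping $u$ for $a$ gives the lift of $I\setminus\{u\}$.

*Twin.* If $B\subseteq I$, then $I$ is a lift. Otherwise $|I\cap(A\cup B)|\le2$, and replacing this intersection by $A$ gives a lift.

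*Desk.* Put $X=N(A)\setminus B$ and $Y=N(B)\setminus A$. It suffices to obtain an MIS containing $A$ or $B$ by changes inside $A\cup B\cup X\cup Y$. If $I$ contains neither pair, it has at most one vertex of the cycle, and by symmetry we may assume $I\cap A=\emptyset$. If $|I\cap(X\cup B)|\le2$, replace this intersection by $A$. Otherwise $I$ contains a vertex of $B$, which has a neighbor in $Y$. Then $|I\cap(Y\cup B)|\le2$, and we replace this intersection by $B$. ∎

## Appendix B. Random constructions

### B.1. Proof of Lemma 3.3

Let $H$ be the union of $d$ independent uniform perfect matchings between two sets of size $m=n/d$. For $s\le m$, a fixed set of $s$ vertices spans at least $f$ edges with probability at most $2^{ds}(s/m)^f$. For $\theta\ge0$, the expected number of $s$-sets spanning at least $(1+\theta)s$ edges is therefore at most
$$\binom{2m}{s}2^{ds}(s/m)^{(1+\theta)s}\le\bigl(2^{d+1}e\,(s/m)^\theta\bigr)^s.\tag{B.1}$$

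Fix $\theta=\eta/2$. For small enough $\varepsilon'>0$, the terms with $s\le\varepsilon'm$ are at most $2^{-s}$, and each tends to 0. So with probability tending to 1, there is no such set of size at most $\varepsilon'm$. By (B.1) with exponent 0 in place of $\theta$, the expected number of sets of size $s<1/\theta$ spanning at least $s$ edges is bounded. With probability tending to 1, there are at most $\sqrt n$ of them.

Assume both events, and let $|F|\le\varepsilon'm/2$. A component of $F$ that has $s$ vertices, $f$ edges and a cycle has cycle rank $f-s+1\le\theta f+1$. This is at most $2\theta f$ unless $s<1/\theta$. Summing over components gives $\operatorname{cyc}(F)\le\eta|F|+\sqrt n$.

Finally, let $j(n)\to\infty$ slowly enough that the conclusions for $\eta=1,\frac12,\ldots,\frac1{j(n)}$ hold together with positive probability for all large $n$. Choose one such $H$ for each of these $n$. ∎

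### B.2. Proof of Lemma 5.4

We use Gallager's ensemble [9], with exact-cover constraints in place of parity checks. Let $d=18$ and $N=dm$. Choose three independent uniform partitions of an $N$-set into $m$ blocks of size $d$, and join two vertices when they share a block. The maximum degree is at most 51.

A *transversal* is a set meeting every block exactly once. A fixed $m$-set is a transversal with probability $\bigl(d^m/\binom Nm\bigr)^3$. Since $\binom Nm\le\bigl(d^d/(d-1)^{d-1}\bigr)^m$, the expected number of transversals is at least $\Lambda^N$, where
$$\Lambda=\bigl(17^{34}/18^{33}\bigr)^{1/18}=1.05401\ldots$$

Condition on $I$ being a transversal. The partitions remain independent, and each distributes the other vertices uniformly, $d-1$ to each member of $I$.

*Expansion.* Put $y=\lfloor3t/2\rfloor$. For $t\le2m/3$, the probability that some $t$-set outside $I$ has at most $y$ neighbors in $I$ is at most
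$$\binom Nt\binom my(y/m)^{3t}\le\Bigl(e^{5/2}(3/2)^{3/2}\,d\,\sqrt{t/m}\Bigr)^t.$$
For a small absolute $\varepsilon>0$, the sum over $1\le t\le\varepsilon N$ tends to 0.

*Short cycles.* A *short cycle* consists of $\ell\in\{2,4\}$ distinct vertices in cyclic order and $\ell$ distinct blocks, one containing each consecutive pair. Consecutive blocks belong to different partitions. Fix the vertices and the partition used by each pair. Pairs assigned to the same partition are disjoint, so the probability of the short cycle is $O(N^{-\ell})$. The expected number of short cycles is thus bounded.

Hence there is a constant $K$ such that, with conditional probability at least $1/2$, the set $I$ expands and there are at most $K$ short cycles. Summing over $I$, some outcome has at most $K$ short cycles and at least $\Lambda^N/2$ expanding transversals.

Every transversal misses a vertex of each short cycle. There are at most $4^K$ ways to select one vertex from each short cycle, so some selection is avoided by at least $4^{-K}\Lambda^N/2$ expanding transversals. Delete the selected vertices, and call the result $G$. It has $n$ vertices with $N-K\le n\le N$. Its MISs are exactly the remaining transversals, and for large $m$ at least $1.054^n$ of them are $\varepsilon$-expanding.

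It remains to check that $G$ is inert. Let $I\ne J$ be MISs and $v\in J\setminus I$. Each of the three blocks of $v$ contains exactly one vertex of $I\setminus J$. These vertices are distinct, since no short cycle of length 2 remains. By symmetry, $G[I\triangle J]$ is 3-regular. A block contains at most two vertices of $I\triangle J$, so a 4-cycle in this graph would use four distinct blocks and be a short cycle. None remains. ∎
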